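# Transfer Learning for High-dimensional Quantile Regression When the Pilot Has Seen the Target Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step transfer learning fits a pilot estimator on pooled data and then corrects it on the target sample, which is therefore used twice. We determine what this reuse can cost in sparse quantile regression. Suppose the target has $n$ observations and $s$ active coefficients, and all that is known about the pilot is that its $\ell_2$-error is at most $r$. The minimax squared error is then the rate for an independent pilot plus $(r^2s/n)^{4/5}$, with no logarithmic gap. The extra term can dominate even when $s\ll n$. Debiasing with the convolution-smoothed loss and a data-driven bandwidth attains the exponent $4/5$, whereas debiasing with the check loss attains only $2/3$. In this problem, smoothing improves the rate of convergence by a polynomial factor.

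## 1 Introduction

Transfer learning improves a model for a small target population by using data from related sources. In high-dimensional regression the standard procedure has two steps (Bastani, 2021; Li et al., 2022; Tian & Feng, 2023). A transferring step produces a pilot estimator, and a debiasing step adds a sparse correction fitted on the target sample. Qiao, He & Zhou (2024) developed this procedure for convolution-smoothed quantile regression, with contrasts measured in the $\ell_0$- or $\ell_1$-norm.

In their pooled algorithm the target observations enter both steps. The same happens when a hospital receives a model from a consortium to which it contributed data. The hospital may know how accurate the model is, yet be unable to refit it or to say how its own records influenced it. This raises a question: *how well can a pilot of known accuracy be debiased on data it has already seen?*

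**Comparison with the existing work and our contribution**

Let $n$ and $N$ be the target and pooled sample sizes, and let $m$ bound the $\ell_1$-norm of the contrast. Theorem 3.1 of Qiao et al. (2024), Theorem 1 of Zhang & Zhu (2022) and Theorem 2.2 of Huang et al. (2022) all bound the squared error of the two-step estimator by

$$\frac{s\log p}{N}+m\sqrt{\frac{\log p}{n}}+\frac{s\log p}{\sqrt{nN}}.\tag{1}$$

The first two papers smooth the loss and the third does not. The last term of (1) dominates the first, and is absent from the known lower bounds. Bai et al. (2024) avoid it with a joint estimator, which uses the raw source data and is analyzed under stronger growth conditions.

We show that this term is caused by data reuse, and we find its correct form. For a pilot with $\ell_2$-error $r$ and $\ell_1$-error $\sqrt s\,r$, the results are as follows, with logarithms omitted.

| Pilot | Method | Extra squared error |
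|---|---|---|
| Independent of the target sample | Debiasing step | None |
| Arbitrary | Earlier bounds, as in (1) | $(r^2s/n)^{1/2}$ |
| Arbitrary | Check loss, upper and lower bound | $(r^2s/n)^{2/3}$ |
| Arbitrary | Smoothed loss, upper bound | $(r^2s/n)^{4/5}$ |
| Arbitrary | Every estimator, lower bound | $(r^2s/n)^{4/5}$ |

Convolution smoothing is known to ease computation and to improve higher-order terms (Fernandes et al., 2021; Tan et al., 2022). We are not aware of an earlier result in which it improves the exponent of the estimation error in quantile regression.

The most delicate result is the last row. When $s\ll n$, the pilot can move the residuals only within a subspace of small dimension, and our construction even reveals this subspace. One might expect that the movement can then be detected and undone. We show that it cannot, by transporting one noise distribution approximately to another using only directions in that subspace.

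Several other lines of work are related. Balakrishnan et al. (2023) study minimax estimation from black-box pilots that are independent of the sample. Adaptive data analysis studies reuse through repeated queries (Hardt & Ullman, 2014). Chao & Dobriban (2023) study perturbations of bounded average size. They find that kernel density estimators then need larger bandwidths, and they use the dynamic formulation of transport of Benamou & Brenier (2000), which also underlies our lower bound. Their perturbations are not confined to a subspace. The exponent $2/3$ has the same origin as the $L_2$ comparison inequality for plug-in classifiers (Audibert & Tsybakov, 2007).

We close with notation. For $T\subseteq\{1,\dots,p\}$, the vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. Constants $c,C$, and those implicit in $\lesssim$, depend only on the quantile level, the constants in the assumptions and the tuning constants. Throughout, $p\ge n\ge4$.

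## 2 Methodology

### 2.1 Problem setup

The target sample consists of $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where

$$y=x^{\mathrm T}\beta^*+\epsilon,\qquad \mathbb P(\epsilon\le0\mid x)=\tau,\qquad\|\beta^*\|_0\le s.$$

The transferring step estimates a fixed vector $\omega^*$ with $\|\beta^*-\omega^*\|_q\le m$, where $q\in\{0,1\}$. The usual cost of estimating this contrast is

$$\chi_0=\frac{m\log p}{n}\quad\text{or}\quad\chi_1=m\sqrt{\frac{\log p}{n}}.$$

We take $m$ to be a positive integer if $q=0$, and $m\ge\sqrt{\log p/n}$ if $q=1$. Thus $\chi_q\ge\log p/n$.

An **$r$-pilot** is a random vector $\hat\omega$ with $\|\hat\omega-\omega^*\|_2\le r$. Its dependence on the target sample is arbitrary and unknown. An estimator is a possibly randomized function of the target sample and $\hat\omega$. Our upper bounds for arbitrary pilots are uniform in the pilot, so they also apply when its error bound holds only with high probability.

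Let $\rho_\tau(u)=u\{\tau-\mathbb 1(u<0)\}$, and let $\xi$ be a random variable whose density is a kernel $K$. For a bandwidth $g\ge0$, put

$$l_g(u)=\mathbb E\rho_\tau(u+g\xi),\qquad \hat Q_g(b)=\frac1n\sum_{i=1}^n l_g(y_i-x_i^{\mathrm T}b).$$

The choice $g=0$ gives the check loss. The debiasing step of Qiao et al. (2024), started at $w$, returns any element of

$$\mathcal D_g(w)=\arg\min_b\big\{\hat Q_g(b)+\lambda\|b-w\|_1\big\},\qquad\lambda=C_\lambda\sqrt{\log p/n},$$

where $C_\lambda$ is a sufficiently large constant.

### 2.2 The proposed algorithm with an unknown pilot accuracy

A heuristic explains the role of the bandwidth. To shift a sample quantile by $t$, it suffices to move a fraction $t$ of the residuals by $t$, at a mean squared cost of $t^3$. A smoothed quantile averages over a window of width $g>t$, so the cost rises to $t^2g$. The price is a bias of order $g^2$. The best bandwidth therefore depends on the pilot, and we select it by the method of Lepski (1991).

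> **Algorithm 1: Adaptive debiasing**
>
> **Input:** Target data, pilot $\hat\omega$, a small constant $g_0$ and a large constant $C_0$.
>
> 1. Let $\mathcal G$ consist of the numbers $2^{-j}g_0\ge n^{-1/4}$, $j=0,1,\dots$. Compute $\hat\beta_g\in\mathcal D_g(\hat\omega)$ for each $g\in\mathcal G$.
> 2. Let $\hat g$ be the smallest $g\in\mathcal G$ such that $\|\hat\beta_g-\hat\beta_{g'}\|_2\le C_0g'^2$ for all $g'\in\mathcal G$ with $g'\ge g$.
> 3. **Return** $\hat\beta_{\hat g}$.

This algorithm solves $O(\log n)$ convex problems and does not use $r$, $s$, $m$ or $q$.

### 2.3 The proposed algorithm with a known pilot accuracy

A pilot can also overfit through its choice of coordinates, which costs a logarithmic factor in our bound for Algorithm 1. The next estimator removes this factor. It serves to identify the exact minimax rate, and we do not claim that it can be computed efficiently.

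> **Algorithm 2: Stable debiasing**
>
> **Input:** Target data, pilot $\hat\omega$, the values $(q,s,m,r)$ and a large constant $C_0$.
>
> 1. Set $g=(r^2s/n)^{1/5}$ and $t=C_0(r^2+\chi_q+g^4)^{1/2}$. If $q=1$ and $m^2<g^4$, return $\hat\omega$.
> 2. Call $b$ *compatible* if $\hat\omega=b-d-h$ for some $\|d\|_q\le m$ and $\|h\|_2\le r$.
> 3. Call $b$ *stable* if every element of $\mathcal D_g(b-d-h)$ is at distance less than $t$ from $b$, whenever $\|d\|_q\le m$, $\|h\|_2\le2r$ and $\operatorname{supp}h\subseteq\operatorname{supp}b$.
> 4. **Return** any compatible and stable $b$ with $\|b\|_0\le s$, or $\hat\omega$ if there is none.

## 3 Statistical theory

**Assumption 3.1.** Almost surely, the conditional density $f(\cdot\mid x)$ of $\epsilon$ is $l_0$-Lipschitz and satisfies $f(0\mid x)\ge\underline f>0$.

**Assumption 3.2.** The kernel $K$ is a symmetric density, bounded by $\bar\kappa$, with finite second moment $\kappa_2$.

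**Assumption 3.3.** We have $\mathbb E xx^{\mathrm T}\succeq\gamma_0I$ with $\gamma_0>0$, and $\mathbb P(|x^{\mathrm T}u|\ge v_0t)\le2e^{-t^2/2}$ for all unit vectors $u$ and all $t\ge0$.

Assumption 3.1 allows heteroscedastic errors with no moments. It implies $f(\cdot\mid x)\le\bar f:=\sqrt{l_0}$, because the density integrates to one. Assumption 3.3 is the sub-Gaussian condition of Zhang & Zhu (2022), which is stronger than the sub-exponential condition of Qiao et al. (2024).

Let $\Theta_q(s,m,r)$ be the set of all models of Section 2.1 satisfying Assumptions 3.1 and 3.3, each paired with an $r$-pilot.

The lower bounds start from the **Gaussian model**. In it, the first coordinate of $x$ is $1$ and the others are independent standard normal variables. The error is independent of $x$ and has density $f_0$, the normal density with variance one and $\tau$-quantile zero. For these bounds we take $l_0\ge1$, $\underline f\le f_0(0)/2$, $\gamma_0\le1$ and $v_0\ge2$, so that this model satisfies the assumptions.

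### 3.1 Estimation by the debiasing step

The pilot's dependence on the data can be controlled through a single convex function, the symmetric second difference

$$S_g(\Delta)=\hat Q_g(\beta^*+\Delta)+\hat Q_g(\beta^*-\Delta)-2\hat Q_g(\beta^*).$$

Assumptions 3.1–3.3 are in force in all the statements below.

**Proposition 3.1.** Fix $g\ge0$ and $A$ with $\chi_q+g^4\le A\le c$. With probability at least $1-p^{-2}$,

$$\|\hat\beta-\beta^*\|_2\le\|\Delta\|_2+C\sqrt A$$

simultaneously for all $\delta,\Delta$ with $\|\delta\|_q\le m$ and $S_g(\Delta)\le A$, and all $\hat\beta\in\mathcal D_g(\beta^*-\delta-\Delta)$.

**Proposition 3.2.** Fix $g\ge0$ and $0<\varrho\le1$. Each of the following holds with probability at least $1-p^{-2}$.

(a) For a fixed $\Delta$ with $\|\Delta\|_2\le\varrho$, we have $S_g(\Delta)\lesssim\varrho^2+\log p/n$.

(b) For a fixed set $T$ with $|T|\le s$, and $g>0$,

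$$\sup_{\|\Delta\|_2\le\varrho,\ \operatorname{supp}\Delta\subseteq T}S_g(\Delta)\lesssim\varrho^2+\frac{\varrho^2s}{ng}+\frac{\log p}n.$$

(c) For a fixed $R>0$,

$$\sup_{\|\Delta\|_2\le\varrho,\ \|\Delta\|_1\le R}S_g(\Delta)\lesssim\varrho^2+\frac{R^2\log p}{n(\varrho\vee g)}+\frac{\log p}n.$$

**Theorem 3.1.** Let $\hat\omega$ be an $r$-pilot and $\hat\beta_g\in\mathcal D_g(\hat\omega)$. Each bound below holds with probability at least $1-p^{-1}$, provided its right-hand side is at most a small constant.

(i) If $\hat\omega$ is independent of the target sample, then

$$\|\hat\beta_g-\beta^*\|_2^2\lesssim r^2+\chi_q+g^4.$$

(ii) Suppose instead that $\|\hat\omega-\omega^*\|_1\le R$, and put $\nu=R\sqrt{\log p/n}$. Then for each $g\ge0$,

$$\|\hat\beta_g-\beta^*\|_2^2\lesssim r^2+\chi_q+g^4+\Big(\nu^{4/3}\wedge\frac{\nu^2}{g}\Big).$$

(iii) Under the condition of (ii), Algorithm 1 satisfies

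$$\|\hat\beta_{\hat g}-\beta^*\|_2^2\lesssim r^2+\chi_q+\nu^{8/5}.$$

**Remark 3.1.** Under the conditions of Huang et al. (2022, Theorem 2.1), the pooled estimator has $r^2\lesssim s\log p/N+m\sqrt{\log p/N}$ and $R\lesssim s\sqrt{\log p/N}+m$, and its contrast has $\ell_1$-norm $O(m)$. For any pilot with these guarantees, part (iii) improves (1) to

$$\frac{s\log p}{N}+m\sqrt{\frac{\log p}{n}}+\Big(\frac{s\log p}{\sqrt{nN}}\Big)^{8/5}.$$

By Young's inequality, the last term is at most $s\log p/N+(s\log p/n)^4$. It is therefore absorbed by the other two once $n\ge s^{4/3}\log p$. This includes the whole range $n\gtrsim s^2\log p$ considered by Qiao et al. (2024).

For the check loss and $R=\sqrt s\,r$, part (ii) gives the extra term $(r^2s\log p/n)^{2/3}$. The next theorem shows that this exponent is exact.

**Theorem 3.2.** Consider the Gaussian model with $2\le s\le p$. Let $\omega^*$ be supported on $\{2,\dots,s\}$, and let $\beta^*=\omega^*+(t,0,\dots,0)^{\mathrm T}$, where

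$$r\le t\le c\,(r^2s/n)^{1/3}.$$

There is an $r$-pilot supported on $\{2,\dots,s\}$ such that, with probability at least $0.9$,

$$\operatorname{sign}(y_i-x_i^{\mathrm T}\hat\omega)=\operatorname{sign}(\epsilon_i)\quad\text{for every }i,$$

and $\mathcal D_0(\hat\omega)=\{\hat\omega\}$ for every $\lambda\ge C_\lambda\sqrt{\log p/n}$. On this event, unsmoothed debiasing has squared error at least $t^2$.

Such a pilot looks exactly like the true coefficient vector to any diagnostic based on the signs of the target residuals.

### 3.2 The minimax rate

Define

$$\Psi_0=r^2+\frac{m\log p}{n}+\Big(\frac{r^2s}{n}\Big)^{4/5},\qquad
\Psi_1=r^2+m\sqrt{\frac{\log p}{n}}+\Big\{\Big(\frac{r^2s}{n}\Big)^{4/5}\wedge m^2\Big\}.$$

**Theorem 3.3.** Let $q\in\{0,1\}$ and $r>0$.

(i) If $\Psi_q\le c$, then throughout $\Theta_q(s,m,r)$, Algorithm 2 satisfies $\|\hat\beta-\beta^*\|_2^2\lesssim\Psi_q$ with probability at least $1-p^{-1}$.

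(ii) Put $g=(r^2s/n)^{1/5}$, and let $\tilde\omega$ be the pilot soft-thresholded at $g^2/\sqrt s$. With probability at least $1-p^{-1}$, every $\hat\beta\in\mathcal D_g(\tilde\omega)$ satisfies

$$\|\hat\beta-\beta^*\|_2^2\lesssim r^2\log p+\chi_q+(r^2s/n)^{4/5},$$

provided the right-hand side is at most $c$.

(iii) Fix $a\in(0,1]$. Suppose $s\le\sqrt p$, $r^2\vee\chi_q\le s\log p/n$ and $\Psi_q\le n^{-a}$. There are constants $c_a,n_a>0$ such that, for $n\ge n_a$,

$$\inf_{\hat\beta}\ \sup_{\Theta_q(s,m,r)}\mathbb P\big(\|\hat\beta-\beta^*\|_2^2\ge c_a\Psi_q\big)\ge\frac14.$$

This remains true if $\hat\omega-\omega^*$ is required to have at most $s$ nonzero entries.

The second condition in (iii) says that neither the pilot error nor the contrast cost exceeds the target-only rate. Part (ii) attains the exact rate with one convex program whenever $r^2\log p\le(r^2s/n)^{4/5}\le\Psi_q$.

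**Remark 3.2.** For $q=0$, the ratio $\Psi_0/(r^2+\chi_0)$ is largest, up to a constant, at $r^2=\chi_0$. Within the range of the theorem, reuse is therefore harmless at every pilot accuracy if and only if

$$s\lesssim n^{3/4}(m\log p)^{1/4}.$$

By Theorem 3.2, the check loss already fails once $s\gg(nm\log p)^{1/2}$.

As an example, take $m=1$, $s=n$, $p=n^2$ and $r^2=1/n$. Up to logarithms, the squared error is $n^{-1}$ with an independent pilot. With a reused pilot the best guarantee is $n^{-4/5}$, while the check loss can incur $n^{-2/3}$.

**Remark 3.3.** The lower bounds concern what can be guaranteed from the pilot's accuracy. They do not say that the pooled $\ell_1$-penalized estimator is a least favorable pilot. If the transferring step can be rerun with half of the target data held out, Theorem 3.1(i) applies. Theorem 3.3 shows that no later processing can substitute for that holdout.

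## 4 Conclusion

We have found the minimax cost of debiasing a quantile regression pilot on data it has already seen. The cost is polynomially smaller than existing bounds indicate, but it cannot be removed, even when the target sample is much larger than the sparsity. Smoothed debiasing attains the optimal exponent without knowing the pilot's accuracy, and unsmoothed debiasing does not. We leave open whether a polynomial-time estimator attains $\Psi_q$ without any logarithmic loss in every regime.

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.

Bai, R., Zhang, Y., Yang, H. and Zhu, Z. (2024). Transfer learning for high-dimensional quantile regression with distribution shift. arXiv:2411.19933.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

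Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science* 67.

Benamou, J.-D. and Brenier, Y. (2000). A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik* 84.

Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics* 39.

Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.

Huang, J., Wang, M. and Wu, Y. (2022). Estimation and inference for transfer learning with high-dimensional quantile regression. arXiv:2211.14578.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

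Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *JRSS B* 84.

Plan, Y. and Vershynin, R. (2013). One-bit compressed sensing by linear programming. *Communications on Pure and Applied Mathematics* 66.

Qiao, S., He, Y. and Zhou, W.-X. (2024). Transfer learning for high-dimensional quantile regression with statistical guarantee. *Transactions on Machine Learning Research*.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* 57.

Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: Convolution smoothing and concave regularization. *JRSS B* 84.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *COLT*.

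Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *JASA* 118.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Annals of Statistics* 36.

Zhang, Y. and Zhu, Z. (2022). Transfer learning for high-dimensional quantile regression via convolution smoothing. arXiv:2212.00428.

## A Appendix: Proofs of the main results

Probability spaces are completed. The suprema below are then measurable, and the selections can be made measurable by the Jankov–von Neumann theorem.

### A.1 Technical lemmas

Write $\hat F(v)=\hat Q_g(\beta^*+v)-\hat Q_g(\beta^*)$ and $F(v)=\mathbb E\hat F(v)$.

**Lemma A.1.** There are constants $c_0,t_0,C_1,C_2>0$, not depending on $C_\lambda$, such that

$$F(v)\ge c_0\|v\|_2^2-C_1g^2\|v\|_2\qquad\text{whenever }g\vee\|v\|_2\le t_0.$$

Moreover, for each $M>0$, with probability at least $1-p^{-2}$,

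$$\sup_{\|v\|_1\le M}|\hat F(v)-F(v)|\le C_2M\sqrt{\log p/n}.$$

**Lemma A.2.** Let $\mathcal N$ be a fixed set of at most $e^H$ vectors of Euclidean norm at most $\varrho$. With probability at least $1-p^{-2}$,

$$\sup_{\Delta\in\operatorname{conv}\mathcal N}S_g(\Delta)\lesssim\varrho^2+\frac{\varrho^2}{\varrho\vee g}\cdot\frac{H+\log p}{n}.$$

For the last lemma, let $J=\lceil16/a\rceil$. Fix a smooth function $\varphi$ supported on $[-1,1]$ with $\varphi^{(J-1)}(0)=-1$. For $0<g\le1$ and $0\le\theta\le1$, define

$$G(u)=c_1g^{J+1}\varphi(u/g),\qquad f_\theta=f_0+\theta G^{(J)}.\tag{2}$$

We take $c_1>0$ small enough, depending on $a$ and $\tau$, that $|G^{(J)}|\le f_0/4$ and $|G^{(J+1)}|\le1/2$. Each $f_\theta$ is then a $1$-Lipschitz density lying between $3f_0/4$ and $5f_0/4$.

**Lemma A.3.** Suppose $k\ge n^{3/4}/2$ and $g\le(2k/n)\wedge n^{-a/4}$. Under $\mathbb E_\theta$, let $Z$ be an $n\times k$ standard Gaussian matrix, and let $e$ be an independent vector of $n$ independent draws from $f_\theta$. Suppose $\phi(Z,e)\in[0,1]$ satisfies

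$$|\phi(Z,e+Zh)-\phi(Z,e)|\le\Lambda\|h\|_2\qquad\text{for all }Z,e\text{ and }h\in\mathbb R^k.\tag{3}$$

Then, with a constant $C_a$ that does not depend on $c_1$,

$$|\mathbb E_1\phi-\mathbb E_0\phi|\le C_a\Big(c_1\Lambda\sqrt{ng^5/k}+1/n\Big).$$

### A.2 Proof of Proposition 3.1

Put $w=\beta^*-\delta-\Delta$ and $v=(\hat\beta-\beta^*+\Delta)/2$, so that $\hat\beta-w=\delta+2v$. Comparing $\hat\beta$ with the candidate $\beta^*-\Delta$ gives

$$\hat Q_g(\hat\beta)+\lambda\|\delta+2v\|_1\le\hat Q_g(\beta^*-\Delta)+\lambda\|\delta\|_1.$$

The point $\beta^*+v$ is the midpoint of $\hat\beta$ and $\beta^*+\Delta$. By convexity,

$$2\hat F(v)+\lambda\big(\|\delta+2v\|_1-\|\delta\|_1\big)\le S_g(\Delta)\le A.$$

The difference of norms is at least $2\|v\|_1-4\sqrt m\|v\|_2$ if $q=0$, and at least $2\|v\|_1-2m$ if $q=1$. Since $\chi_q\le A$, both cases give

$$\hat F(v)+\lambda\|v\|_1\le C_3\big(\sqrt A\|v\|_2+A\big),\qquad C_3=2C_\lambda+1.\tag{4}$$

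This inequality no longer involves the pilot. We now localize by convexity, as in van de Geer (2008). Set $t=C_4\sqrt A$ and $M=c_0t^2/\lambda$, and work on the event of Lemma A.1 for this $M$. Once $C_4$ is fixed, the condition $A\le c$ ensures $g\vee t\le t_0$.

Suppose $\|v\|_2>t$. Shrink $v$ towards zero to obtain $\tilde v$ with $(\|\tilde v\|_2/t)\vee(\|\tilde v\|_1/M)=1$. Since $\hat F$ is convex and $\hat F(0)=0$, inequality (4) also holds at $\tilde v$. Moreover, $c_0\|\tilde v\|_2^2+\lambda\|\tilde v\|_1\ge c_0t^2$. If $C_\lambda\ge2C_2$, Lemma A.1 and $g^2\le\sqrt A$ yield

$$\tfrac12c_0t^2-C_1\sqrt A\,t\le C_3(\sqrt A\,t+A).$$

This is false for large $C_4$. Hence $\|v\|_2\le t$, and $\|\hat\beta-\beta^*\|_2\le\|\Delta\|_2+2t$. ∎

### A.3 Proof of Proposition 3.2

Part (a) is Lemma A.2 with $H=0$.

A ball of radius $\varrho$ in dimension $j$ lies in the convex hull of at most $5^j$ vectors of norm at most $2\varrho$, namely twice a $\varrho/2$-net. Taking $H=s\log5$ gives (b).

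For (c) we use the block decomposition of Plan & Vershynin (2013). Put $j=\lceil R^2/\varrho^2\rceil$, sort the entries of $\Delta$ by magnitude, and divide them into consecutive blocks of size $j$. The Euclidean norms of the blocks sum to at most $\varrho+R/\sqrt j\le2\varrho$. Thus $\Delta$ is a convex combination of $j$-sparse vectors of norm at most $2\varrho$. These lie in the convex hull of a fixed set of at most $(5p)^j$ vectors of norm at most $4\varrho$. Apply Lemma A.2 with $H\lesssim(1+R^2/\varrho^2)\log p$. ∎

### A.4 Proof of Theorem 3.1

Take $\delta=\beta^*-\omega^*$ and $\Delta=\omega^*-\hat\omega$ in Proposition 3.1.

For (i), condition on the pilot and use Proposition 3.2(a).

For (ii), put $E=\nu^{4/3}\wedge(\nu^2/g)$ and $\varrho=r+\sqrt E$. If $E=\nu^{4/3}$, then $\nu^2/\varrho\le E$. Otherwise $\nu^2/g=E$. In either case Proposition 3.2(c) gives $S_g(\Delta)\lesssim r^2+E+\log p/n$. Apply Proposition 3.1 with $A=C(r^2+\chi_q+g^4+E)$. The failure probability is at most $2p^{-2}$.

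For (iii), let $B=r^2+\chi_q+\nu^{8/5}$, so that $1/n\le B\le g_0^4$. Let $g_*$ be the smallest grid point with $g_*^4\ge B$. Then $g_*^4\le16B$, and $\nu^2/g\le g^4$ for all $g\ge g_*$. By (ii), with probability at least $1-2|\mathcal G|p^{-2}\ge1-p^{-1}$,

$$\|\hat\beta_g-\beta^*\|_2\le C_0g^2/2\qquad\text{for all }g\in\mathcal G\text{ with }g\ge g_*.$$

On this event $g_*$ passes the test in Algorithm 1, so $\hat g\le g_*$. It follows that

$$\|\hat\beta_{\hat g}-\beta^*\|_2\le\|\hat\beta_{\hat g}-\hat\beta_{g_*}\|_2+\|\hat\beta_{g_*}-\beta^*\|_2\le\tfrac32C_0g_*^2\le6C_0\sqrt B.\qquad∎$$

### A.5 Proof of Theorem 3.2

Let $k=s-1$, and let $z_i$ contain coordinates $2,\dots,s$ of $x_i$. The pilot $\omega^*+(0,h,0)$, with $h\in\mathbb R^k$, has residuals $\epsilon_i+t-z_i^{\mathrm T}h$.

Let $\Gamma$ have rows $-\operatorname{sign}(\epsilon_i)z_i^{\mathrm T}$. This is a standard Gaussian matrix independent of the errors. Put $b_i=|\epsilon_i|-2t$. If $\Gamma h+b\ge0$ coordinatewise, then every residual is nonzero and has the sign of its error. By the minimax theorem on the simplex and homogeneity, such an $h$ with $\|h\|_2\le r$ exists whenever

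$$\Phi:=\min_{u\ge0,\ \|u\|_2=1}\ \max_{\|h\|_2=r}\ \{u^{\mathrm T}\Gamma h+u^{\mathrm T}b\}\ge0.$$

We use Gordon's inequality in the form of Thrampoulidis et al. (2015, Theorem 3). For a min–max over compact sets, it states that $\mathbb P(\Phi<0)\le2\mathbb P(\Phi'\le0)$. Here $\Phi'$ is obtained by replacing $u^{\mathrm T}\Gamma h$ with $\|u\|_2\eta'^{\mathrm T}h+\|h\|_2\eta^{\mathrm T}u$, for independent standard Gaussian vectors $\eta'\in\mathbb R^k$ and $\eta\in\mathbb R^n$. We apply it conditionally on $b$.

Writing $(\cdot)_-$ for the negative part, we have $\Phi'\ge r\|\eta'\|_2-\|(b+r\eta)_-\|_2$. Since $f_0\le1$ and $r\le t$,

$$\mathbb E(b_i+r\eta_i)_-^2\le\mathbb E(2t+r|\eta_i|)^3\le Ct^3.$$

For $0<\alpha<1/3$, the chi-squared lower tail gives $\mathbb P(\|\eta'\|_2^2\le\alpha k)\le\sqrt{3\alpha}$. By Markov's inequality,

$$\mathbb P(\Phi<0)\le2\sqrt{3\alpha}+\frac{Cnt^3}{\alpha r^2k}\le0.05,$$

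if $\alpha$ and then the constant $c$ in the theorem are small. Choose a suitable $h$ when one exists, and $h=0$ otherwise.

When the signs agree, $\hat Q_0$ is differentiable at $\hat\omega$, with gradient $n^{-1}\sum_i\{\mathbb 1(\epsilon_i<0)-\tau\}x_i$. Its coordinates are averages of centered sub-Gaussian variables, so its sup-norm is less than $C_\lambda\sqrt{\log p/n}$ with probability at least $0.95$. On both events, $\hat\omega$ is the unique minimizer of the debiasing objective. Its first coordinate is $0$, while $\beta_1^*=t$. ∎

### A.6 Proof of Theorem 3.3

**Part (i).** If the algorithm stops in Step 1, its squared error is at most $2r^2+2m^2\le2\Psi_1$. Otherwise $\Psi_q=r^2+\chi_q+g^4$.

The vector $\beta^*$ is compatible. Since $r^2s/(ng)=g^4$, Propositions 3.1 and 3.2(b), with $T=\operatorname{supp}\beta^*$, show that it is stable with probability at least $1-2p^{-2}$. It remains to show that any two compatible and stable vectors $b,b'$ are within $2t$ of each other.

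Write $\hat\omega=b-d-h=b'-d'-h'$ and $u=h-h'$, so that $\|u\|_2\le2r$. Let $T,T'$ be the supports of $b,b'$. Define $w$ to equal $b'-d'$ on $T$, to equal $b-d$ on $T'\setminus T$, and to vanish elsewhere. Then

$$w=b-d_{T\cup T'}-u_T=b'-d'_{T\cup T'}+u_{T'\setminus T}.$$

By stability, any element of the nonempty set $\mathcal D_g(w)$ is within $t$ of both $b$ and $b'$.

**Part (ii).** Let $\mathcal T$ denote soft-thresholding at $\mu=g^2/\sqrt s$. Put $T=\operatorname{supp}\beta^*$, $\delta=\beta^*-\omega^*$ and $\Delta=\omega^*-\hat\omega$. Since $\mathcal T$ is $1$-Lipschitz in each coordinate, $\tilde\omega=\mathcal T(\beta^*-\Delta)-\delta'$ with $|\delta'_j|\le|\delta_j|$. Thus $\|\delta'\|_q\le m$ and $\tilde\omega=\beta^*-\delta'-(\Delta_1+\Delta_2+\Delta_3)$, where:

- $\Delta_1=\beta^*-\mathcal T(\beta^*)$ is nonrandom and has norm at most $g^2$.
- $\Delta_2=\{\mathcal T(\beta^*)-\mathcal T(\beta^*-\Delta)\}_T$ is supported on $T$ and has norm at most $r$.
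- $\Delta_3=\mathcal T(\Delta_{T^c})$ satisfies $\|\Delta_3\|_2\le r$ and $\|\Delta_3\|_1\le r^2/\mu$.

Note that $(r^2/\mu)^2\log p/(ng)=r^2\log p$. Convexity and the three parts of Proposition 3.2 give

$$S_g(\Delta_1+\Delta_2+\Delta_3)\le\max_jS_g(3\Delta_j)\lesssim g^4+r^2\log p+\log p/n.$$

Proposition 3.1 completes the proof, with failure probability at most $4p^{-2}\le p^{-1}$.

**Part (iii).**

*Step 1: the classical terms.* We use the standard sparse packing argument (Raskutti et al., 2011) in the Gaussian model, with $\hat\omega=0$. For $j\le\sqrt p$, there are $\exp(cj\log p)$ binary vectors with $j$ ones and pairwise Hamming distances at least $j/2$. Multiply them by $c'\varrho/\sqrt j$, where $\varrho^2\le j\log p/n$, and use the results as candidates for $\beta^*$.

The pairwise Kullback–Leibler divergences are at most $2c'^2j\log p$. For small $c'$ and large $p$, Fano's inequality gives squared error at least a constant times $\varrho^2$ with probability at least $1/2$. We make three choices:

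- For the term $r^2$, take $j=s$, $\varrho=r$ and $\omega^*=\beta^*$.
- For $\chi_0$, take $j=m$, $\varrho^2=j\log p/n$ and $\omega^*=0$.
- For $\chi_1$, do the same with $j=\lfloor m\sqrt{n/\log p}\rfloor$.

The hypotheses ensure that $1\le j\le s$ and that these models belong to $\Theta_q(s,m,r)$.

Let $L$ be the third term of $\Psi_q$. We may now assume $L>r^2+\chi_q$. Set $g=L^{1/4}$ and $k=s-1$. Then

$$g^5\le r^2s/n,\qquad n^{-1/4}\le g\le n^{-a/4},\qquad g\le s/n,$$

where the last inequality follows from the first and $r^2\le g^4$. In particular $s\ge n^{3/4}$, so the conditions of Lemma A.3 hold. If $q=1$, we also have $g^2\le m$.

*Step 2: two hypotheses.* Use the densities (2). The distribution function of $f_1$ equals $\tau-c_1g^2$ at zero and exceeds $\tau$ at $g$. Its $\tau$-quantile $t$ therefore satisfies $c_1g^2\le t\le Cc_1g^2$. For small $c_1$, we have $t\le g^2$ and $f_1(t)\ge f_0(0)/2$.

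Keep the design of the Gaussian model, and let $Z$ consist of columns $2,\dots,s$. Under hypothesis $j\in\{0,1\}$, let

$$y=Zw+e,\qquad e\sim f_j^{\otimes n},\qquad\omega^*=(0,w,0),\qquad\beta^*=(jt,w,0).$$

For every $w\in\mathbb R^k$, both models satisfy the assumptions and the constraints on sparsity and contrast. Give $w$ the prior $N(0,r^2I_k)$.

*Step 3: the pilots.* Fix an estimator. Let $\pi(Z,y,w')$ be the probability that its first coordinate is at least $t/2$ when it receives the pilot $(0,w',0)$. This probability is over the remaining design columns and any internal randomization. Define

$$\psi(Z,y,w)=\sup_{w'}\big\{\pi(Z,y,w')-\|w'-w\|_2/r\big\},\qquad\phi(Z,e)=\mathbb E_w\,\psi(Z,Zw+e,w).$$

Then $\pi\le\psi\le1$, and $\psi$ is $(1/r)$-Lipschitz in its last argument. The supremum may be restricted to $\|w'-w\|_2\le r$, because all other terms are negative.

Under hypothesis 1, supply the exact pilot $w'=w$. Under hypothesis 0, supply a $w'$ within distance $r$ of $w$ such that $\pi(Z,y,w')\ge\psi(Z,y,w)-1/4$. Both are $r$-pilots whose errors have at most $s$ nonzero entries. Averaged over the prior, the two probabilities of an error of at least $t/2$ sum to at least

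$$(1-\mathbb E_1\phi)+(\mathbb E_0\phi-1/4).\tag{5}$$

*Step 4: comparison.* We have $\phi(Z,e+Zh)=\mathbb E_w\psi(Z,Z(w+h)+e,w)$. Replacing the last argument by $w+h$ changes this by at most $\|h\|_2/r$. The resulting expectation differs from $\phi(Z,e)$ by at most the total variation distance between $N(h,r^2I_k)$ and $N(0,r^2I_k)$, which is at most $\|h\|_2/r$.

Hence (3) holds with $\Lambda=2/r$. Since $ng^5/k\le2r^2$, Lemma A.3 gives

$$|\mathbb E_1\phi-\mathbb E_0\phi|\le C_a(3c_1+1/n)\le1/4$$

for small $c_1$ and large $n$. Thus (5) is at least $1/2$. For one hypothesis and some fixed $w$, the squared error is therefore at least $t^2/4\ge c_1^2\Psi_q/8$ with probability at least $1/4$. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma A.1

Let $\ell_x(u)=\mathbb E\{l_g(\epsilon-u)-l_g(\epsilon)\mid x\}$. Then $\ell_x'(u)=\mathbb P(\epsilon+g\xi\le u\mid x)-\tau$. The symmetry of $K$ and the Lipschitz condition give

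$$|\ell_x'(0)|\le l_0\kappa_2g^2/2,\qquad\ell_x''(u)=\mathbb E_\xi f(u-g\xi\mid x)\ge\underline f-l_0g\sqrt{\kappa_2}-l_0|u|.$$

For small $g$, it follows that

$$F(v)\ge\frac{\underline f}{4}\mathbb E(x^{\mathrm T}v)^2-\frac{l_0}{6}\mathbb E|x^{\mathrm T}v|^3-\frac{l_0\kappa_2g^2}{2}\mathbb E|x^{\mathrm T}v|.$$

Assumption 3.3 now gives the first claim for small $t_0$.

Let $Y$ be the supremum in the second claim, and let $\sigma_i$ be independent random signs. The loss $l_g$ is $1$-Lipschitz. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) give, for $u>0$,

$$\mathbb Ee^{uY}\le\mathbb E\exp\Big(4uM\Big\|\frac1n\sum_i\sigma_ix_i\Big\|_\infty\Big)\le2p\exp(Cu^2M^2/n).$$

Chernoff's bound completes the proof. ∎

### B.2 Proof of Lemma A.2

The check loss satisfies $\rho_\tau(v+u)+\rho_\tau(v-u)-2\rho_\tau(v)=(|u|-|v|)_+$. For fixed $\Delta$, the quantity $S_g(\Delta)$ is therefore an average of $n$ independent copies of

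$$Y=\mathbb E_\xi\big(|u|-|\epsilon+g\xi|\big)_+,\qquad u=x^{\mathrm T}\Delta.$$

Since $\int(|u|-|v|)_+\,dv=u^2$, integrating over $\xi$ or over $\epsilon$ gives

$$0\le Y\le|u|\wedge(\bar\kappa u^2/g),\qquad\mathbb E(Y\mid x)\le\bar fu^2.$$

By the sub-Gaussian moment bounds, for every integer $j\ge1$,

$$\mathbb EY^j\le\bar f\,\mathbb E\Big[u^2\{|u|\wedge(\bar\kappa u^2/g)\}^{j-1}\Big]\le C\,j!\,\varrho^2b^{j-1},\qquad b=\frac{C\varrho^2}{\varrho\vee g}.$$

Hence $\mathbb Ee^{Y/(2b)}\le\exp(C\varrho^2/b)$, and

$$\mathbb P\big\{S_g(\Delta)>2C\varrho^2+2bz/n\big\}\le e^{-z}.$$

Take $z=H+2\log p$ and a union bound over $\mathcal N$. Convexity of $S_g$ extends the bound to $\operatorname{conv}\mathcal N$. ∎

### B.3 Proof of Lemma A.3

In this proof, constants may depend on $a$ but not on $c_1$ or $\theta$.

*Step 1: directions in the column space.* Let $z_i^{\mathrm T}$ be the rows of $Z$, and set $d_{ij}=z_i^{\mathrm T}z_j/\|z_i\|_2^2$. Given $z_i$, the variables $d_{ij}$, $j\ne i$, are independent $N(0,\|z_i\|_2^{-2})$. Since $k\ge n^{3/4}/2$, Gaussian and chi-squared tail bounds show that the event

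$$\mathcal E=\Big\{\|z_i\|_2^2\ge\frac k2,\quad\sum_{j\ne i}d_{ij}^2\le\frac{4n}k,\quad\max_{j\ne i}|d_{ij}|\le k^{-1/4}\quad\text{for all }i\Big\}$$

has probability at least $1-C/n$. Put $b=2\sqrt{n/k}\vee(k^{-1/4}/g)$. The hypotheses give

$$gb\le2\sqrt{2g}\vee k^{-1/4}\le3n^{-a/8}.\tag{6}$$

Fix $Z\in\mathcal E$ and $\theta\in[0,1]$. Writing $\partial_j=\partial/\partial e_j$, define

$$P_\theta(e)=\prod_jf_\theta(e_j),\qquad W_i=\prod_{j\ne i}f_\theta(e_j),\qquad D_i=\sum_{j\ne i}d_{ij}\partial_j.$$

Then $\partial_i+D_i$ is differentiation along $Zz_i/\|z_i\|_2^2$, a vector in the column space of $Z$.

*Step 2: derivatives of the product density.* We claim that, under $P_\theta$,

$$\big\|D_i^lW_i/W_i\big\|_{L_2}\le Cb^l,\qquad0\le l\le J.\tag{7}$$

For $1\le u\le J$, the function $f_\theta^{(u)}/f_\theta$ has mean zero under $f_\theta$. Its $L_2$-norm is at most $Cg^{1-u}$, by (2) and $f_\theta\ge3f_0/4$. The multinomial formula gives

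$$\frac{D_i^lW_i}{W_i}=\sum_{|\alpha|=l}\binom l\alpha\prod_{j\ne i}d_{ij}^{\alpha_j}\frac{f_\theta^{(\alpha_j)}(e_j)}{f_\theta(e_j)}.$$

Terms whose multi-indices have different supports are orthogonal, and at most $C$ multi-indices share a support. Since $|d_{ij}|/g\le b$, a term with support $T$ has norm at most $Cb^{l-|T|}\prod_{j\in T}|d_{ij}|$. The squared norm of the sum is therefore at most

$$C\sum_{u=0}^lb^{2(l-u)}\Big(\sum_{j\ne i}d_{ij}^2\Big)^u\le Cb^{2l}.$$

This proves (7).

*Step 3: an approximate continuity equation.* Define

$$U_i=\sum_{l=0}^{J-1}(-1)^lG^{(J-1-l)}(e_i)\,D_i^lW_i.$$

Applying $\partial_i+D_i$ makes the sum telescope, and we obtain

$$G^{(J)}(e_i)W_i=(\partial_i+D_i)U_i+(-1)^JG(e_i)D_i^JW_i.\tag{8}$$

The left-hand sides sum over $i$ to $\partial P_\theta/\partial\theta$.

We may assume that $\phi$ is smooth in $e$ with bounded gradient. Indeed, mollification preserves both its range and (3), and converges almost everywhere. Condition (3) then says that $\|Z^{\mathrm T}\nabla_e\phi\|_2\le\Lambda$. Put

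$$\zeta_i=U_i/P_\theta,\qquad V=\sum_i\zeta_i\frac{z_i}{\|z_i\|_2^2}.$$

Each $U_i$ is a Schwartz function, so integration by parts gives

$$\sum_i\int\phi\,(\partial_i+D_i)U_i=-\int\langle Z^{\mathrm T}\nabla_e\phi,V\rangle P_\theta.$$

By (6) and (7), the remainder terms in (8) have total $L_1$-norm at most

$$Cng^{J+2}b^J\le Cn^{1-aJ/8}\le C/n.$$

Consequently,

$$\Big|\frac{d}{d\theta}\int\phi P_\theta\Big|\le\Lambda\int\|V\|_2P_\theta+\frac Cn.\tag{9}$$

*Step 4: the size of the velocity $V$.* The variable $\zeta_i$ vanishes unless $i$ belongs to $I=\{i:|e_i|\le g\}$. On $[-g,g]$, the density $f_\theta$ is bounded above and below, and $|G^{(J-1-l)}|\le Cc_1g^{2+l}$. Also, $e_i$ is independent of $D_i^lW_i/W_i$. Hence (6) and (7) give, on $\mathcal E$,

$$\mathbb E_\theta(\zeta_i^2\mid Z)\le Cc_1^2g^5\sum_{l<J}(gb)^{2l}\le Cc_1^2g^5.$$

Let $Z_I$ consist of the rows indexed by $I$. Under $\mathbb E_\theta$, the set $I$ is independent of $Z$. The standard bound for the operator norm of a Gaussian matrix yields

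$$\mathbb E_\theta\|Z_I\|_{\mathrm{op}}^2\le C(k+\mathbb E_\theta|I|)\le C(k+2gn)\le Ck.$$

On $\mathcal E$ we have $\|V\|_2\le(2/k)\|Z_I\|_{\mathrm{op}}\|\zeta\|_2$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\theta\big(\mathbb 1_{\mathcal E}\|V\|_2\big)\le Cc_1\sqrt{ng^5/k}.$$

Integrating (9) over $\theta\in[0,1]$ and $Z\in\mathcal E$, and adding $\mathbb P(\mathcal E^c)\le C/n$, proves the lemma. ∎
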